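\documentclass[a4paper,12pt]{article}

\usepackage[lmargin=2cm,rmargin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\tv}{TVD}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Fermionic Born Machines are hypercontractive: Classical learning matches them on bounded-degree Markov networks}
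\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fermionic Born Machines (FBMs) are generative models that can be trained classically but are believed to need a quantum device for sampling. Markov networks have been proposed as the targets on which this could become a learning advantage. We rule out a superpolynomial advantage in total variation distance for two standard classes of fully observed binary networks: those on a known graph of bounded degree, with arbitrary factors, and those of bounded order and width, with an unknown graph. On every such target, a classical learner running in time $\mathrm{poly}(n,1/\eps)$ has error at most $\eps$ above that of the best FBM with registers of bounded size. The FBM may have any parameters and any number of hidden modes. The guarantee extends to circuits that alternate fermionic linear optics with a constant number of layers of interacting gates of bounded size, and hence to constant-depth qubit circuits. The proof rests on a new hypercontractive inequality for the output distributions of these circuits, with an exponent that does not depend on the system size. Under a cryptographic assumption, the error guarantee is optimal, and it fails for unrestricted quantum circuits. The degree of our polynomial in $1/\eps$ is very large, so the result is an asymptotic one.
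\end{abstract}

\section{Introduction}

A quantum generative model is useful when it fits a distribution of interest better than any efficient classical method can. Sampling hardness alone does not give this. It says that some parameter values produce hard distributions, whereas an application needs a hard distribution that is also close to the data.

Bak\'o, Kolarovszki and Zimbor\'as~\cite{fbm} introduced \emph{Fermionic Born Machines} (FBMs), in which a fermionic linear optical (FLO) transformation acts on a product of magic states. Short Pauli-Z strings of an FBM can be evaluated classically, which is enough for training, while sampling inherits the hardness of Fermion Sampling~\cite{fs}. Since training sees low-order correlations, Ref.~\cite{fbm} points to \emph{Markov networks} (MNs) as the place to look for an advantage, following Ref.~\cite{graphical}. This is a natural choice. A positive MN is determined by its clique marginals, yet sampling from MNs can be intractable~\cite{slysun}, even with access to data~\cite{rv}. The proposal leads to a concrete question: is there a family of MNs that FBMs approximate well and efficient classical learners do not?

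In this work, we answer this question in the negative for fully observed binary MNs that either have bounded degree and a known graph, or have bounded order and width. We measure error in the total variation distance (TVD), the metric in which sampling hardness is stated. For FBMs with registers of bounded size, we prove the following:
\begin{itemize}
\item Every output distribution is hypercontractive under bit-flip noise of any fixed rate, uniformly in the number of modes and in the parameters (\cref{thm:hyper}).
\item On every MN of the above kinds, a polynomial-time classical learner comes within $\eps$ of the smallest error that any FBM attains (\cref{thm:main}).
\item On an arbitrary target, the same guarantee holds if bit-flip noise of one fixed rate, however small, can be reversed classically to inverse-polynomial accuracy (\cref{thm:denoise}).
\end{itemize}
These statements use no complexity assumption and do not depend on how the quantum model is trained. They remain true if a constant number of layers of interacting gates of bounded size is inserted in the circuit. The learner for MNs is simple: it estimates local Gibbs updates from the data and runs them from a random training example. It never simulates a quantum circuit, so there is no conflict with the hardness of Fermion Sampling.

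\Cref{sec:background} sets up the learning problem and discusses earlier work. \Cref{sec:results} defines the model class and states the results, and \cref{sec:conclusion} describes what they leave open. The proofs are given in \cref{app:hyper,app:chains,app:mn,app:opt}.

\section{Background}
\label{sec:background}

We first fix notation for the targets and for the quantum models.

\subsection{Generative learning of Markov networks}

For distributions on $\{0,1\}^n$, with $n\ge2$, we write $\tv(p,q)\coloneqq\frac12\sum_x|p(x)-q(x)|$. A model class will rarely contain the target exactly, so we compare a learner with the best member of the class.

\begin{problem}[Matching a model class]
\label{prob:match}
Let $\cF$ be a class of distributions. Given $\eps>0$ and independent samples from a target $p$, output a classical sampler whose distribution $\hat p$ satisfies
\begin{equation}
\tv(\hat p,p)\le\inf_{q\in\cF}\tv(q,p)+\eps .
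\end{equation}
\end{problem}

The choice of metric matters. For the squared maximum mean discrepancy ($\mathrm{MMD}^2$) used to train FBMs, replaying $K$ training examples already gives expected loss at most $1/K$; see also Ref.~\cite{kmd}. A small TVD from a target of high entropy can only be reached by producing new samples.

We consider two classes of targets. Below, $\chi_S(x)\coloneqq(-1)^{\sum_{i\in S}x_i}$.

\begin{definition}[Markov networks]
\label{def:mn}
A distribution $p$ on $\{0,1\}^n$ is
\begin{enumerate}
\item[(A)] an MN of \emph{degree} $\Delta\ge2$ if $p(x)\propto\prod_C\phi_C(x_C)$, where $C$ runs over the cliques of a graph $G$ on $[n]$ of maximum degree at most $\Delta$, and the $\phi_C$ are arbitrary non-negative functions;
\item[(B)] an MN of \emph{order} $r$ and \emph{width} $\lambda\ge1$ if $p(x)\propto\exp\big(\sum_{1\le|S|\le r}J_S\chi_S(x)\big)$, where $\sum_{S\ni i}|J_S|\le\lambda$ for every $i$.
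\end{enumerate}
In case (A) the learner is told $G$ but not the factors. In case (B) it is told only $r$ and $\lambda$.
\end{definition}

Class (A) allows any temperature, frustration and hard constraints. The grid networks used as a benchmark in Ref.~\cite{fbm} belong to it with $\Delta=8$. Class (B) allows dense graphs. Neither class comes with a bound on any mixing time.

\subsection{Fermionic Born Machines}

On $d$ fermionic modes we use the annihilation operators $f_j$, the occupation numbers $\hat n_j=f_j^\dagger f_j$, the vacuum $\ket0$, and the Majorana operators
\begin{equation}
m_{2j-1}=f_j+f_j^\dagger,\qquad m_{2j}=-i(f_j-f_j^\dagger),\qquad Z_j=(-1)^{\hat n_j}=-im_{2j-1}m_{2j}.
\end{equation}
For $S\subseteq[2d]$, the monomial $m_S$ is the product of the $m_a$ with $a\in S$ in increasing order, and its length is $|S|$. An operator is \emph{even} if it is a combination of monomials of even length. An FLO transformation is a unitary $V$ with $V^\dagger m_aV=\sum_{a'}O_{aa'}m_{a'}$ for some $O\in\mathrm{SO}(2d)$. It maps each monomial to a combination of monomials of the same length.

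An FBM~\cite{fbm} divides the modes into registers, prepares each register separately, applies an FLO transformation and measures the occupations of $n$ of the modes. The other modes are \emph{hidden}. The standard choice has four-mode registers in the states $\cos\alpha_j\ket{0000}+\sin\alpha_j\ket{1111}$.

\subsection{Related work}

Classical training was developed for instantaneous quantum polynomial-time (IQP) circuits in Ref.~\cite{iqp}. For four-mode fermionic inputs, Z-strings of any length can now be estimated to additive error~\cite{oh,heo}. The dequantization results closest to ours concern the training loss. Crognaletti et al.~\cite{spoof} reproduce a classically trained model to any fixed MMD accuracy for wide Gaussian kernels, and Ref.~\cite{precision} treats trained IQP models. Such guarantees do not control the TVD. In the TVD, Kurkin, Molteni and Dunjko~\cite{kmd} obtain conditional learning separations for classically trainable IQP and bosonic models, on targets built from hard sampling problems. Our result is a TVD guarantee on a class of targets that is defined without reference to the quantum model.

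Starting a Markov chain from the data was analyzed by Koehler, Lee and Vuong~\cite{klv}, who assume a higher-order spectral gap, and by Huang et al.~\cite{weak} through weak Poincar\'e inequalities. Spectral gaps for chains on the measurement outcomes of gapped ground states appear in Ref.~\cite{bgl}, where the chain needs exact amplitude ratios. In our setting the target may be at a constant distance from every model, so a spectral gap of the model does not pass to the target. Risteski and Vuong~\cite{rv} show that learning to sample from Ising models is cryptographically hard in general.

Hypercontractivity is classical for product measures~\cite{odonnell}, and its fermionic version for the maximally mixed state is due to Gross and to Carlen and Lieb~\cite{gross,cl}. Our inequality concerns the measured distribution of an entangled pure state. For shallow circuits, such distributions were known to satisfy vertex expansion and concentration bounds~\cite{eh,am}. Lovett and Viola~\cite{lv} used hypercontractivity of the input bits to show that shallow classical circuits cannot sample good codes. One half of our vacuum estimate, \cref{eq:high}, is close to the tensorization of quantum maximal correlation~\cite{beigi}. Other standard tools are credited where they are used.

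\section{Classical learning against fermionic models}
\label{sec:results}

This section contains the statements and the ideas behind them.

\subsection{Model class}

Our arguments apply to a class that is considerably larger than the FBMs. An \emph{interacting layer of size $b$} is specified by a partition of the modes into groups of at most $b$ modes, together with an arbitrary even unitary on each group. The groups need not be geometrically local.

\begin{definition}[Layered FBMs]
\label{def:class}
The class $\cF_{L,b}$ consists of the distributions obtained by measuring the occupations of $n$ modes of a state
\begin{equation}
\label{eq:circuit}
U\ket0,\qquad U=V_LW_LV_{L-1}\cdots V_1W_1V_0,
\end{equation}
on any number $d\ge n$ of modes. Here the $V_j$ are arbitrary FLO transformations and the $W_j$ are interacting layers of size $b$. We write
\begin{equation}
\opt_{L,b}(p)\coloneqq\inf_{q\in\cF_{L,b}}\tv(q,p).
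\end{equation}
\end{definition}

The standard FBMs lie in $\cF_{1,4}$, since one layer prepares their input. A register state that commutes with parity has an even purification on twice as many modes. Hence FBMs with arbitrary physical registers of at most $b$ modes lie in $\cF_{1,2b}$.

The class $\cF_{L,4}$ also contains the output distributions of all depth-$L$ circuits of two-qubit gates, with any connectivity and any number of ancillas. To see this, encode each qubit in two adjacent modes as $\ket{00},\ket{11}$. A two-qubit gate then becomes an even unitary on four modes. Shallow circuits are themselves studied as generative models~\cite{huang}.

\subsection{Hypercontractivity}

For $\delta\in(0,1/2)$, let $e\in\{0,1\}^n$ have independent bits that equal $1$ with probability $\delta$. We set $\cN_\delta g(x)\coloneqq\E_e\,g(x\oplus e)$, and we write $q_\delta$ for the law of $x\oplus e$ when $x\sim q$.

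\begin{theorem}[Hypercontractivity of FBMs]
\label{thm:hyper}
For all $L$, $b$ and $\delta\in(0,1/2)$ there is an explicit $\kappa=\kappa(\delta,L,b)\in(0,1/2)$ such that, for every $n$, every $q\in\cF_{L,b}$ and every $g:\{0,1\}^n\to\mathbb R$,
\begin{equation}
\label{eq:hyper}
\|\cN_\delta g\|_{L^2(q)}\le\|g\|_{L^{2/(1+\kappa)}(q_\delta)} .
\end{equation}
In particular, if $0\le g\le1$, then
\begin{equation}
\label{eq:sse}
\E_q\big[(\cN_\delta g)^2\big]\le\big(\E_q[\cN_\delta g]\big)^{1+\kappa}.
\end{equation}
\end{theorem}

The noise is a tool of the analysis, and the circuit itself is noiseless. An FLO transformation can couple all modes, so the proof cannot use light cones. Instead, we write bit flips at the output as a Majorana noise channel and move this channel back to the input. It commutes with FLO transformations, and a part of it survives each interacting layer. We then prove the inequality for arbitrary noisy measurements of the vacuum. The details, and the value of $\kappa$, are in \cref{app:hyper}.

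The consequence we need is that an FBM cannot produce many small clusters that remain distinguishable under noise. Suppose that $p$ splits into clusters of mass at most $\tau$, and that the cluster of $x\sim p$ can be recovered from $x\oplus e$ with error probability $\zeta$. \Cref{lem:light} then gives
\begin{equation}
\label{eq:clusters}
\opt_{L,b}(p)\ge1-\zeta-\tau^{\kappa/2}.
\end{equation}

\subsection{Classical learner}

\Cref{alg:learner} uses a family $\cB$ of blocks of variables. For class (A), the blocks are the connected sets of at most $k=\mathcal O(\log(n/\eps))$ vertices. A block is updated by copying it from a random training example that agrees with the current string on the neighbors of the block, much as in nonparametric texture synthesis~\cite{efros}. For class (B), the blocks are single variables, and the updates are fitted by sparse logistic regression.

\begin{algorithm}[ht]
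\caption{Learned Gibbs dynamics started from the data}
\label{alg:learner}
\begin{algorithmic}
\Require Samples from $p$, blocks $\cB$, number of seeds $K$, number of steps $T$.
\State \textbf{Training:}
\State For each $B\in\cB$, estimate the law of $x_B$ given the remaining bits.
\State Store $K$ further samples $x^{(1)},\dots,x^{(K)}$ as seeds.
\State \textbf{Sampling:}
\State $x\gets$ a uniformly random seed.
\For{$T$ steps}
\State Pick $B\in\cB$ uniformly and redraw $x_B$ from its estimated conditional law.
\EndFor
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Classical learning matches FBMs on Markov networks]
\label{thm:main}
Fix $L$ and $b$, and fix $\Delta$ in case (A) or $(r,\lambda)$ in case (B) of \cref{def:mn}. There is a constant $\kappa>0$ with the following property. For every $n$ and $\eps\in(0,1)$, the parameters of \cref{alg:learner} can be chosen so that, for every MN $p$ in the class, the distribution $\hat p$ of the trained sampler satisfies
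\begin{equation}
\tv(\hat p,p)\le\opt_{L,b}(p)+\eps
\end{equation}
with probability at least $1-\eps$ over the training data. The number of seeds is $K=\lceil(16/\eps)^{4/\kappa}\rceil$, independently of $n$. Apart from storing and selecting the seeds, the number of samples, the training time and the time per generated string are $(n/\eps)^{\mathcal O(\Delta)}$ in case (A) and $(\lambda n/\eps)^{\mathcal O(r)}$ in case (B).

With $\ell K$ seeds in place of $K$, the same guarantee holds against all mixtures of $\ell$ members of $\cF_{L,b}$.
\end{theorem}

Thus \cref{prob:match} is solved in polynomial time. The theorem has content at every level of accuracy. If some FBM has error $0.3$, for instance, the classical learner has error at most $0.3+\eps$.

The dynamics need not mix. It may break the target into many metastable clusters. The heavy clusters receive about the right share of the seeds, so the learner loses only the mass of the light ones. For an MN, we show that removing weak noise can be carried out through block updates, so weak noise does not hide which cluster a string came from. Hypercontractivity then forces every FBM to lose the mass of the light clusters as well. The two losses agree up to $\eps$, which is why $\opt_{L,b}(p)$ appears with coefficient one. \Cref{app:chains,app:mn} make this picture precise.

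\subsection{General targets}

Only the last step of the proof uses the Markov property. For an arbitrary target, let $x\sim p$ and $y=x\oplus e$, and write $p(\cdot|y)$ for the law of $x$ given $y$. A \emph{denoiser with error $\xi$} is a randomized map $R$ with $\E_y\tv(R(\cdot|y),p(\cdot|y))\le\xi$. Alternating noise and denoising gives the Markov chain of Ref.~\cite{bengio}.

\begin{theorem}[One noise level suffices]
\label{thm:denoise}
Let $p$ be any distribution on $\{0,1\}^n$, and let $R$ be a fixed denoiser with error $\xi$ at a noise rate $\delta\in(0,1/2)$. Draw $K$ independent seeds from $p$. Let $\hat p$ be the law of a random seed after $T\ge1$ rounds of noise followed by $R$. Then, for all $L,b$ and with $\kappa=\kappa(\delta,L,b)$,
\begin{equation}
\E\tv(\hat p,p)\le\opt_{L,b}(p)+2K^{-\kappa/4}+4\sqrt{n/T}+T\xi .
\end{equation}
\end{theorem}

A diffusion model needs denoisers at all noise levels. To match FBMs, one level with error $\xi=\mathcal O(\eps^3/n)$ is enough. A superpolynomial advantage of FBMs in the TVD therefore requires targets for which accurate denoising is classically hard to learn or to run at every constant noise rate.

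\subsection{Optimality}

We call a signature scheme \emph{unique} if, under each verification key it generates, every message has exactly one accepted signature. We call it \emph{classically secure} if no polynomial-time classical algorithm, given the verification key and signed random messages, signs a new message with non-negligible probability. RSA with full-domain hashing~\cite{br} is the usual candidate, and Shor's algorithm can sign in it from the verification key alone.

\begin{proposition}
\label{prop:opt}
Suppose that a classically secure unique signature scheme exists, and let $s\in(0,1)$ be rational. Then there is a family of random MNs $p$ of degree $6$, on known graphs of growing size, such that:
\begin{enumerate}
\item $\opt_{L,b}(p)\le s$ for all $L,b$;
\item every polynomial-time classical learner with a polynomial-time classical sampler has expected error at least $s-o(1)$;
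\item if a polynomial-time quantum algorithm can sign from the verification key, then one sample of $p$ suffices to write down, classically, a polynomial-size quantum circuit with error $o(1)$.
\end{enumerate}
\end{proposition}

Under this assumption, the coefficient of $\opt_{L,b}(p)$ in \cref{thm:main} cannot be lowered. With the extra hypothesis of item 3, MNs of bounded degree do admit a generative quantum advantage, but the circuits of \cref{def:class} cannot provide it. The construction, in \cref{app:opt}, follows the idea of embedding signatures in a graphical model~\cite{rv}.

\section{Conclusion and outlook}
\label{sec:conclusion}

We proved that FBMs with bounded registers have hypercontractive output distributions, and deduced that a classical learner matches their TVD error on the Markov networks of \cref{def:mn}. Better loss functions, longer Z-strings, more FLO layers and more hidden modes do not change this conclusion. Neither does fine-tuning on a quantum device with a constant number of additional interacting layers of bounded size.

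The result has limits. The constant $\kappa$ from our proof is extremely small, even for $L=1$ and $b=4$, so the bound on the number of seeds has no practical value, and polynomial quantum speedups are not excluded. Finding the true order of $\kappa$ is a natural problem. We also do not know whether the graph must be given in case (A).

An advantage remains possible outside our assumptions. On the side of the data, these do not cover MNs with latent variables or with large cliques, although \cref{thm:denoise} still applies to them. On the side of the model, they do not cover growing registers, a growing number of interacting layers, feed-forward or classical postprocessing. General IQP circuits can sample uniformly from good linear codes, so by \cref{eq:clusters} they cannot satisfy \cref{thm:hyper}. Whether they, or bosonic models, have an advantage on Markov networks is left open.

\appendix

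\section{Hypercontractivity of the output distribution}
\label{app:hyper}

This appendix proves \cref{thm:hyper}. An \emph{effect} will mean an even operator $Y$ with $0\le Y\le I$.

\subsection{Moving noise through the circuit}

A law $\nu$ on subsets $A\subseteq[2d]$ defines the \emph{Majorana channel}
\begin{equation}
\Gamma_\nu(X)\coloneqq\E_{A\sim\nu}\big[m_AXm_A^\dagger\big].
\end{equation}
It maps effects to effects and is self-adjoint for the Hilbert--Schmidt inner product. Composing two such channels convolves their laws over the group $\mathbb Z_2^{2d}$. For $|S|$ even we have $m_Am_Sm_A^\dagger=(-1)^{|A\cap S|}m_S$, so $\Gamma_\nu$ multiplies $m_S$ by the Fourier coefficient $\E_{A\sim\nu}(-1)^{|A\cap S|}$.

We use two special cases.
\begin{itemize}
\item The channel $\Lambda_t$, for $t\in(0,1)$, includes each index in $A$ independently with probability $t/2$. It multiplies an even monomial $m_S$ by $(1-t)^{|S|}$.
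\item The channel $\cD_\gamma$ depends on a partition of the modes into groups. It is the composition, over the groups $j$, of the maps $(1-\gamma)\,\mathrm{id}+\gamma\,\cE_j$. Here $\cE_j$ is the Majorana channel of a uniformly random subset of the indices of group $j$.
\end{itemize}
The monomials of one group of modes are closed under multiplication up to signs. Hence $\cE_j$ is the orthogonal projection onto the operators that commute with all Majorana operators of group $j$.

Each of the two channels contains a weaker copy of the other.

\begin{lemma}
\label{lem:factor}
Consider a partition into groups of at most $b$ modes. Let $t\in(0,1)$, $\gamma=t^{2b}$ and $t'=(t/3)^{2b}$. Then $\Lambda_t=\cD_\gamma\circ\Gamma$ and $\cD_\gamma=\Lambda_{t'}\circ\Gamma'$ for some Majorana channels $\Gamma,\Gamma'$.
\end{lemma}

\begin{proof}
The laws involved are products over the groups, so it suffices to treat one group, with $w\le2b$ indices. Let $\upsilon$ be the uniform law on its subsets and $\iota$ the point mass on the empty set. The law of $\cD_\gamma$ is $\gamma\upsilon+(1-\gamma)\iota$.

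Under the law of $\Lambda_t$, each subset has probability at least $(t/2)^w\ge\gamma2^{-w}$. This law therefore equals $\gamma\upsilon+(1-\gamma)\nu$ for some law $\nu$. Since $\upsilon*\nu=\upsilon$, it also equals $(\gamma\upsilon+(1-\gamma)\iota)*\nu$. This is the first factorization.

For the second, put $c=1/(1-t')$. We need a law $\nu'$ whose Fourier coefficients are $1$ at $S=\emptyset$ and $(1-\gamma)c^{|S|}$ elsewhere. Fourier inversion gives
\begin{equation}
\nu'(A)=2^{-w}\Big[\gamma+(1-\gamma)(1+c)^{w-|A|}(1-c)^{|A|}\Big].
\end{equation}
These numbers sum to one, and $\nu'(\emptyset)>0$. We have $1\le c\le2$ and $c-1\le2t'$. For $A\ne\emptyset$, the second term in the bracket is therefore at most $2t'\,3^{2b-1}\le\gamma$ in absolute value. Thus $\nu'\ge0$.
\end{proof}

Let $\cC_t\coloneqq\{\Lambda_t(Y):Y\text{ is an effect}\}$.

\begin{lemma}
\label{lem:pull}
If $V$ is an FLO transformation, then $V^\dagger\cC_tV\subseteq\cC_t$. If $W$ is an interacting layer of size $b$, then $W^\dagger\cC_tW\subseteq\cC_{t'}$ with $t'=(t/3)^{2b}$.
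\end{lemma}

\begin{proof}
Conjugation by $V$ preserves the length of monomials, so it commutes with $\Lambda_t$ on even operators. This gives the first claim.

For the second, take $\cD_\gamma$ on the partition of $W$. Conjugation by any gate of $W$ is unitary for the Hilbert--Schmidt inner product, and it preserves the range of $\cE_j$. Indeed, the gate on group $j$ commutes with every operator in that range. A gate on another group is even, so it commutes with the Majorana operators of group $j$. Hence conjugation by $W$ commutes with every $\cE_j$, and so with $\cD_\gamma$. By \cref{lem:factor},
\begin{equation}
W^\dagger\Lambda_t(Y)W=\cD_\gamma\big(W^\dagger\Gamma(Y)W\big)=\Lambda_{t'}\Big(\Gamma'\big(W^\dagger\Gamma(Y)W\big)\Big),
\end{equation}
and the argument of $\Lambda_{t'}$ is an effect.
\end{proof}

\subsection{Noisy measurements of the vacuum}

In this subsection each group is a single mode. We label the Fock states $\ket a$ by the sets $a\subseteq[d]$ of occupied modes, and we write $\hat n=\sum_j\hat n_j$. The next lemma controls the components of a certain vector with many particles and with few particles separately.

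\begin{lemma}
\label{lem:vacuum}
Let $\gamma\in(0,1)$, let $Y$ be an effect, and put $M=\cD_\gamma(Y)$, $\beta=\bra0M\ket0$ and $v_a=\bra aM\ket0$. Then
\begin{align}
\sum_a(1-\gamma)^{-|a|}\,|v_a|^2&\le\beta,\label{eq:high}\\
\sum_a(1+4/\gamma)^{-|a|}\,|v_a|^2&\le\beta^{3/2}.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}[Proof of \cref{eq:high}]
Let $R\subseteq[d]$ contain each mode independently with probability $\gamma$, and let $Y_R$ be the result of applying $\cE_j$ to $Y$ for all $j\in R$. Then $M=\E_RY_R$, and each $Y_R$ is an effect. For $j\in R$ it commutes with $\hat n_j$, so $\bra aY_R\ket0=0$ unless $R\cap a=\emptyset$. This event has probability $(1-\gamma)^{|a|}$, and the Cauchy--Schwarz inequality gives
\begin{equation}
|v_a|^2\le(1-\gamma)^{|a|}\;\E_R|\bra aY_R\ket0|^2 .
\end{equation}
The left side of \cref{eq:high} is therefore at most $\E_R\bra0Y_R^2\ket0\le\E_R\bra0Y_R\ket0=\beta$.
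\end{proof}

\begin{proof}[Proof of \cref{eq:low}]
We first establish the operator inequality
\begin{equation}
\label{eq:op}
M\le\sqrt\beta\,(1+4/\gamma)^{\hat n}.
\end{equation}

\emph{Step 1: removing the fermionic signs.} For a single mode,
\begin{equation}
\cE_j(X)=\tfrac12\Big[\hat n_jX\hat n_j+(1-\hat n_j)X(1-\hat n_j)+f_jXf_j^\dagger+f_j^\dagger Xf_j\Big].
\end{equation}
If the Jordan--Wigner signs of $f_j$ in the Fock basis are dropped, this becomes the qubit map $X\mapsto\Tr_j(X)\otimes I/2$. Correspondingly, $\cD_\gamma$ becomes the tensor power $\cD^\circ$ of the qubit channel $X\mapsto(1-\gamma)X+\gamma\Tr(X)I/2$. Let $|X|$ denote the matrix of the absolute values of the entries of $X$. The triangle inequality, applied one mode at a time, gives
\begin{equation}
\label{eq:dom}
|\cD_\gamma(X)|\le\cD^\circ(|X|)\quad\text{entrywise}.
\end{equation}
The signs cancel on diagonal matrices, so
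\begin{equation}
\sigma\coloneqq\cD_\gamma(\ket0\bra0)=\sigma_1^{\otimes d},\qquad\sigma_1=\mathrm{diag}(1-\gamma/2,\ \gamma/2),\qquad\Tr(Y\sigma)=\beta .
\end{equation}
Define $\|X\|_\sigma^2\coloneqq\Tr(X^\dagger\sigma^{-1}X)=\sum_{a,a'}|X_{aa'}|^2/\sigma_{aa}$. By Cauchy--Schwarz,
\begin{equation}
|\Tr(YX)|\le\sqrt{\Tr(Y^2\sigma)}\,\|X\|_\sigma\le\sqrt\beta\,\|X\|_\sigma .
\end{equation}
For a vector $\ket\varphi=\sum_a\varphi_a\ket a$, let $F$ be the matrix with entries $F_{aa'}=|\varphi_a||\varphi_{a'}|$. Using \cref{eq:dom}, we obtain
\begin{equation}
\label{eq:step1}
\bra\varphi M\ket\varphi=\Tr\big[Y\,\cD_\gamma(\ket\varphi\bra\varphi)\big]\le\sqrt\beta\,\|\cD^\circ(F)\|_\sigma .
\end{equation}

\emph{Step 2: one mode.} The quadratic form $X\mapsto\|\cD^\circ(X)\|_\sigma^2$ is the $d$-th tensor power of a form $Q$ on $2\times2$ matrices. Write such a matrix as $X=\Tr(X)\ket0\bra0+X'$, where $X'$ is traceless. The qubit channel maps it to $\Tr(X)\sigma_1+(1-\gamma)X'$. The cross terms in $Q$ vanish because $\Tr X'=0$. Since $\sigma_1^{-1}\le2/\gamma$ and $X'_{00}=-X_{11}$,
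\begin{equation}
\begin{split}
Q(X)&=|\Tr X|^2+(1-\gamma)^2\Tr(X'^\dagger\sigma_1^{-1}X')\\
&\le|\Tr X|^2+\frac4\gamma\big(|X_{01}|^2+|X_{10}|^2+|X_{11}|^2\big).
\end{split}
\end{equation}

\emph{Step 3: all modes.} An inequality between positive semidefinite forms is preserved by tensor powers. Choosing one of the four squares above for each mode gives
\begin{equation}
\|\cD^\circ(F)\|_\sigma^2\le\sum_{u,u'\subseteq[d]}(4/\gamma)^{|u\cup u'|}\Big(\sum_{c\subseteq[d]\setminus(u\cup u')}|\varphi_{u\cup c}|\,|\varphi_{u'\cup c}|\Big)^2 .
\end{equation}
Put $\omega(u)=\sum_{a\supseteq u}|\varphi_a|^2$. The squared inner sum is at most $\omega(u)\omega(u')$, and $|u\cup u'|\le|u|+|u'|$. Therefore
\begin{equation}
\|\cD^\circ(F)\|_\sigma\le\sum_u(4/\gamma)^{|u|}\omega(u)=\sum_a(1+4/\gamma)^{|a|}|\varphi_a|^2 .
\end{equation}
Together with \cref{eq:step1}, this proves \cref{eq:op}.

Finally, let $\Sigma$ be the left side of \cref{eq:low}, and take $\varphi_a=(1+4/\gamma)^{-|a|}v_a$. Then $\Sigma=\bra\varphi M\ket0$, and also $\Sigma=\bra\varphi(1+4/\gamma)^{\hat n}\ket\varphi$. Since $M\ge0$, Cauchy--Schwarz and \cref{eq:op} give $\Sigma^2\le\beta\bra\varphi M\ket\varphi\le\beta^{3/2}\Sigma$.
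\end{proof}

\subsection{Proof of \texorpdfstring{\cref{thm:hyper}}{Theorem 1}}

Define
\begin{equation}
\label{eq:kappa}
\begin{gathered}
t_0=1-\sqrt{1-2\delta},\qquad t_{j+1}=(t_j/3)^{2b},\qquad\gamma=t_L^2,\\
\kappa=\frac12\cdot\frac{-\ln(1-\gamma)}{\ln(1+4/\gamma)-\ln(1-\gamma)} .
\end{gathered}
\end{equation}
We first prove \cref{eq:sse}. Regard a function of the measured bits as a diagonal operator. Then $\chi_S$ becomes the Z-string on $S$, which is a monomial of length $2|S|$ up to a phase. Both $\cN_\delta$ and $\Lambda_{t_0}$ multiply it by $(1-2\delta)^{|S|}$. For $0\le g\le1$ we conclude that $\cN_\delta g=\Lambda_{t_0}(g)\in\cC_{t_0}$.

Let $U$ be the circuit of \cref{eq:circuit}, and put $M=U^\dagger(\cN_\delta g)U$. By \cref{lem:pull}, $M\in\cC_{t_L}$. By \cref{lem:factor} for single modes, $M=\cD_\gamma(Y)$ for some effect $Y$. In the notation of \cref{lem:vacuum},
\begin{equation}
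\E_q[\cN_\delta g]=\beta,\qquad\E_q\big[(\cN_\delta g)^2\big]=\bra0M^2\ket0=\sum_a|v_a|^2 .
\end{equation}
The constant $\kappa$ was chosen so that $(1+4/\gamma)^{-2\kappa}(1-\gamma)^{-(1-2\kappa)}=1$. H\"older's inequality applied to \cref{eq:high,eq:low} now gives
\begin{equation}
\sum_a|v_a|^2\le\big(\beta^{3/2}\big)^{2\kappa}\beta^{1-2\kappa}=\beta^{1+\kappa},
\end{equation}
which is \cref{eq:sse}.

\Cref{eq:hyper} follows by the tensor power trick. Let $\rho=2/(1+\kappa)$. We may assume $g\ge0$, since $|\cN_\delta g|\le\cN_\delta|g|$. Running $j$ copies of the circuit side by side shows that $q^{\otimes j}\in\cF_{L,b}$. The function $g^{\otimes j}$ takes at most $(j+1)^{2^n}$ values. If $A$ is the set where it takes the value $c$, then \cref{eq:sse} gives
\begin{equation}
\|\cN_\delta(c\,1_A)\|_{L^2(q^{\otimes j})}\le c\;q_\delta^{\otimes j}(A)^{1/\rho}\le\|g\|_{L^\rho(q_\delta)}^j .
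\end{equation}
Summing over the values yields $\|\cN_\delta g\|_{L^2(q)}^j\le(j+1)^{2^n}\|g\|_{L^\rho(q_\delta)}^j$. Take $j$-th roots and let $j\to\infty$. \qed

\section{Markov chains started from the data}
\label{app:chains}

In this appendix $p$ is an arbitrary distribution on $\{0,1\}^n$, and $\kappa=\kappa(\delta,L,b)$. The \emph{denoising triple} $(x,y,x')$ is generated as follows: draw $x\sim p$, set $y=x\oplus e$, and draw $x'\sim p(\cdot|y)$, independently of $x$ given $y$. The pairs $(x,y)$ and $(x',y)$ have the same law.

\subsection{What the quantum model must miss}

A \emph{labeling} is a map $\Phi$ from the support of $p$ to a finite set. For $\tau>0$, we call a label $z$ \emph{light} if $p(\Phi=z)\le\tau$, and we write $\mu_\Phi$ for the total mass of the light labels.

\begin{lemma}
\label{lem:light}
Suppose that a randomized decoder recovers $\Phi(x)$ from $y$ with error probability at most $\zeta$. If $q$ is a mixture of $\ell$ members of $\cF_{L,b}$, then
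\begin{equation}
\mu_\Phi\le\tv(p,q)+\zeta+(\ell\tau)^{\kappa/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $g_z(y)$ be the probability that the decoder outputs $z$, so that $\sum_zg_z=1$. Its success probability on $x$ is $A(x)=\cN_\delta g_{\Phi(x)}(x)$. Let $\nu(x)=\min\{p(x),q(x)\}$ if $x$ has a light label, and $\nu(x)=0$ otherwise. Since $\nu\le p$,
\begin{equation}
\label{eq:nu}
\mu_\Phi-\tv(p,q)\le\sum_x\nu(x)\le\zeta+\sum_x\nu(x)A(x).
\end{equation}
Write $q=\sum_{i=1}^\ell w_iq_i$. Since $\nu\le q$, we can split $\nu=\sum_i\nu_i$ with $0\le\nu_i\le w_iq_i$. Put $\nu_{i,z}=\nu_i(\Phi=z)$ and $\beta_{i,z}=\E_{q_i}[\cN_\delta g_z]$. Then $\nu_{i,z}\le\tau$, $\sum_z\nu_{i,z}\le w_i$ and $\sum_z\beta_{i,z}=1$. We apply Cauchy--Schwarz on each label, then \cref{eq:sse}, and then H\"older's inequality:
\begin{equation}
\begin{split}
\sum_x\nu_i(x)A(x)&\le\sum_z\nu_{i,z}^{1/2}\big(w_i\beta_{i,z}^{1+\kappa}\big)^{1/2}\\
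&\le\tau^{\kappa/2}w_i^{1/2}\sum_z\nu_{i,z}^{(1-\kappa)/2}\beta_{i,z}^{(1+\kappa)/2}\le\tau^{\kappa/2}w_i^{1-\kappa/2}.
\end{split}
\end{equation}
By concavity, $\sum_iw_i^{1-\kappa/2}\le\ell^{\kappa/2}$. Substituting in \cref{eq:nu} completes the proof.
\end{proof}

\subsection{What the seeds can miss}

Metastable clusters need not have sharp boundaries. We avoid defining them by using a random labeling, obtained from the correlated sampling scheme of Ref.~\cite{kt}.

\begin{lemma}
\label{lem:seeds}
For each $x$ in the support of $p$, let $\pi_x$ be a distribution on $\{0,1\}^n$, and suppose that $\E_{x\sim p}\pi_x=p$. Let $\eta=\E\tv(\pi_x,\pi_{x'})$, where the average is over the denoising triple. For independent seeds $x^{(1)},\dots,x^{(K)}\sim p$, put $\tilde p=\frac1K\sum_i\pi_{x^{(i)}}$. If $q$ is a mixture of $\ell\le K$ members of $\cF_{L,b}$, then
\begin{equation}
\E\tv(\tilde p,p)\le\tv(p,q)+2\eta+2(\ell/K)^{\kappa/4}.
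\end{equation}
\end{lemma}

\begin{proof}
Draw an infinite sequence of independent uniform pairs $(z_j,u_j)\in\{0,1\}^n\times[0,1]$. Say that $x$ accepts the index $j$ if $u_j<\pi_x(z_j)$, and let $\Phi(x)$ be $z_j$ for the first accepted $j$. Then $\Phi(x)\sim\pi_x$. For two strings with $\tv(\pi_x,\pi_{x'})=D$, the first index accepted by either is accepted by both with probability $(1-D)/(1+D)\ge1-2D$. Hence the error
\begin{equation}
\zeta_\Phi\coloneqq\Pr_{x,x'}[\Phi(x)\ne\Phi(x')]\qquad\text{satisfies}\qquad\E_\Phi\zeta_\Phi\le2\eta .
\end{equation}

For fixed $\Phi$, let $p_\Phi$ be the law of the label of $x\sim p$, and let $\tilde p_\Phi$ be the empirical law of the labels of the seeds. We have $\E_\Phi p_\Phi=p$ and $\E_\Phi\tilde p_\Phi=\tilde p$. By convexity, $\tv(\tilde p,p)\le\E_\Phi\tv(\tilde p_\Phi,p_\Phi)$.

We now average over the seeds, keeping $\Phi$ fixed. For a light label we use $\E|\tilde p_\Phi(z)-p_\Phi(z)|\le2p_\Phi(z)$. For the other labels, of which there are at most $1/\tau$, we use $\E|\tilde p_\Phi(z)-p_\Phi(z)|\le\sqrt{p_\Phi(z)/K}$. This gives
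\begin{equation}
\E\tv(\tilde p_\Phi,p_\Phi)\le\mu_\Phi+\frac1{2\sqrt{\tau K}} .
\end{equation}
The decoder that draws $x'\sim p(\cdot|y)$ and outputs $\Phi(x')$ has error $\zeta_\Phi$. We bound $\mu_\Phi$ by \cref{lem:light} and average over $\Phi$ to get
\begin{equation}
\E\tv(\tilde p,p)\le\tv(p,q)+2\eta+(\ell\tau)^{\kappa/2}+\frac1{2\sqrt{\tau K}} .
\end{equation}
The choice $\tau=(\ell K)^{-1/2}$ makes the last two terms $(\ell/K)^{\kappa/4}+\frac12(\ell/K)^{1/4}$, and the claim follows.
\end{proof}

\subsection{Resampling chains}

A \emph{resampling chain} $P$ on the support of $p$ is specified by a random map from a state $x$ to a \emph{view} $w$. One step draws $w$ and then draws the new state from the law of $x\sim p$ conditioned on $w$. The distribution $p$ is stationary for $P$. The view $w=x\oplus e$ gives the chain of \cref{thm:denoise} with an exact denoiser. The view $w=(B,x_{[n]\setminus B})$, with $B$ uniform in $\cB$, gives the exact \emph{block dynamics}.

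From now on, $\pi_x\coloneqq P^T(x,\cdot)$ and $\bar\pi_w\coloneqq\E[\pi_x\mid w]$. The next lemma says that after many steps the chain has forgotten one step of its past, whether or not it has mixed. It is a version of the entropy argument of Ref.~\cite{bdky}.

\begin{lemma}
\label{lem:entropy}
For every resampling chain and every $T\ge1$, we have $\E_{x,w}\tv(\pi_x,\bar\pi_w)^2\le n/T$.
\end{lemma}

\begin{proof}
Let $H$ denote the Shannon entropy, and put $h_j=\E_{x\sim p}H(P^j(x,\cdot))\in[0,n\ln2]$. Let $(X_0,X_1)$ be a stationary step. Since $P^{j+1}(X_0,\cdot)=\E[P^j(X_1,\cdot)\mid X_0]$, we have
\begin{equation}
h_{j+1}-h_j=\E\,\KL\big(P^j(X_1,\cdot)\,\big\|\,P^{j+1}(X_0,\cdot)\big).
\end{equation}
By data processing, the right side does not increase with $j$. Hence $h_{T+1}-h_T\le n\ln2/(T+1)$.

In the same way, $\E\,\KL(\pi_x\|\bar\pi_w)=\E H(\bar\pi_w)-h_T$. Moreover, $P^{T+1}(x,\cdot)=\E[\bar\pi_w\mid x]$, so concavity of $H$ gives $\E H(\bar\pi_w)\le h_{T+1}$. The claim follows from Pinsker's inequality.
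\end{proof}

We also need to replace $P$ by an approximation $\hat P$. As in Ref.~\cite{klv}, only the average error
\begin{equation}
\xi(\hat P)\coloneqq\E_{x\sim p}\tv\big(\hat P(x,\cdot),P(x,\cdot)\big)
\end{equation}
matters. Start both chains at a seed $x\sim p$ and couple their steps optimally until they first differ. The exact chain stays stationary, so they separate within $T$ steps with probability at most $T\xi(\hat P)$. If $\hat p$ and $\tilde p$ are the outputs of $\hat P$ and $P$ from the same seeds, and $\hat P$ is fixed, then
\begin{equation}
\label{eq:perturb}
\E\tv(\hat p,\tilde p)\le T\,\xi(\hat P).
\end{equation}

\begin{proof}[Proof of \cref{thm:denoise}]
Take the view $w=y$. The pairs $(x,y)$ and $(x',y)$ have the same law, so \cref{lem:entropy} gives $\eta\le2\,\E\tv(\pi_x,\bar\pi_y)\le2\sqrt{n/T}$. The chain that uses $R$ has $\xi(\hat P)\le\xi$ by convexity. Combine \cref{lem:seeds} for $\ell=1$ with \cref{eq:perturb}, and take the infimum over $q$.
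\end{proof}

\section{Learning Markov networks}
\label{app:mn}

To apply \cref{lem:seeds} to the block dynamics, we must connect $x$ to $x'$ by block moves. The intermediate strings must be typical for $p$, because \cref{lem:entropy} holds only on average.

\subsection{Denoising by local moves}

\begin{definition}
A \emph{local path of length $s$ and failure probability $\zeta$} is a sequence of random strings $z^0=x,z^1,\dots,z^s$, defined jointly with the denoising triple, with two properties:
\begin{enumerate}
\item each $z^i$ has law $p$;
\item with probability at least $1-\zeta$, we have $z^s=x'$ and every two consecutive strings agree outside some block of $\cB$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:path}
If such a path exists, then the block dynamics satisfies $\eta\le\zeta+2s\sqrt{|\cB|\,n/T}$.
\end{lemma}

\begin{proof}
Let $D_B(z)=\tv(\pi_z,\bar\pi_w)$ for $w=(B,z_{[n]\setminus B})$, and let $D(z)=\max_BD_B(z)$. By \cref{lem:entropy}, $\E_pD^2\le\sum_B\E_pD_B^2\le|\cB|\,n/T$. If $z$ and $z'$ agree outside $B$, they have the same view for this block, so $\tv(\pi_z,\pi_{z'})\le D(z)+D(z')$. When the path succeeds, it follows that
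\begin{equation}
\tv(\pi_x,\pi_{x'})\le\sum_{i=1}^s\big(D(z^{i-1})+D(z^i)\big).
\end{equation}
The right side has mean $2s\,\E_pD$. When the path fails, the left side is at most one.
\end{proof}

For class (A), we exchange clusters of disagreement between $x$ and $x'$, an idea that goes back to Ref.~\cite{vdb}. No bound on the factors is needed, because both strings are close to the same string $y$.

\begin{lemma}
\label{lem:A}
Let $p$ be an MN of degree $\Delta$, and let $\zeta\in(0,1)$. Put $\delta=1/(16\Delta^4)$ and $k=\lceil\log_2(2n/\zeta)\rceil$, and let $\cB$ consist of the nonempty connected sets of at most $k$ vertices. Then $|\cB|\le n\Delta^{2k}$, and there is a local path of length $n$ and failure probability $\zeta$.
\end{lemma}

\begin{proof}
A connected set of $j$ vertices is the vertex set of a walk of length $2(j-1)$. There are thus at most $n\Delta^{2(j-1)}$ such sets, which gives the bound on $|\cB|$ and a way to list $\cB$.

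Let $I=\{i:x_i\ne x_i'\}$, and consider the components of the subgraph of $G$ induced on $I$. Let $z^i$ equal $x'$ on the components whose smallest vertex is at most $i$, and equal $x$ elsewhere. Then $z^0=x$ and $z^n=x'$, and consecutive strings differ on at most one component.

We claim that $z^i\sim p$. The denoising triple has law
\begin{equation}
\label{eq:triple}
\frac{p(x)\,p(x')\,\Pr[e=x\oplus y]\,\Pr[e=x'\oplus y]}{p_\delta(y)} .
\end{equation}
Exchange $x$ and $x'$ on the components whose smallest vertex is at most $i$. This leaves $I$ unchanged, so it is an involution. It preserves the product of the two noise probabilities, which factorizes over the bits. A clique $C$ meets at most one component, so the pair $(x_C,x_C')$ is either unchanged or swapped. Hence $p(x)p(x')$ is preserved too. The involution therefore preserves the law in \cref{eq:triple}. It sends $x$ to $z^i$, which proves the claim.

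It remains to bound the size of the components. Each of $x\oplus y$ and $x'\oplus y$ has the law of $e$, and at each vertex of $I$ one of them equals $1$. If a given set of $k$ vertices lies in $I$, then one of these two strings has at least $k/2$ ones on it. This has probability at most $2\cdot2^k\delta^{k/2}$. A component with more than $k$ vertices contains a connected set of exactly $k$ vertices. By the union bound, such a component exists with probability at most
\begin{equation}
2n\big(2\Delta^2\sqrt\delta\big)^k=2n\,2^{-k}\le\zeta .\qedhere
\end{equation}
\end{proof}

For class (B), conditioning on $y$ acts as a strong external field.

\begin{lemma}
\label{lem:B}
Let $p$ be an MN of order $r$ and width $\lambda$, and let $\zeta\in(0,1)$. Put $\delta=\exp(-2\lambda)/(16r\lambda)$, and let $\cB$ consist of the $n$ single variables. Then there is a local path of length $s=\lceil2n\ln(n/\zeta)\rceil$ and failure probability $\zeta$.
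\end{lemma}

\begin{proof}
The local field $h_i(z)=\sum_{S\ni i}J_S\chi_{S\setminus\{i\}}(z)$ lies in $[-\lambda,\lambda]$. Let $u(t)=1/(1+\exp(-t))$. Under $p(\cdot|y)$, the probability that $z_i\ne y_i$, given the other bits of $z$, is
\begin{equation}
u\Big(\ln\frac\delta{1-\delta}-2(-1)^{y_i}h_i(z)\Big).
\end{equation}
Since $u'(t)\le\exp(t)$, this probability is $4\delta\exp(2\lambda)$-Lipschitz in $h_i$. Flipping a bit $j\ne i$ changes $h_i$ by at most $2\sum_{S\ni i,j}|J_S|$, and these bounds sum over $i$ to at most $2r\lambda$. The flip therefore changes the conditional probabilities of the other bits by at most $8r\lambda\delta\exp(2\lambda)=1/2$ in total.

Consider the single-site Gibbs dynamics of $p(\cdot|y)$. Two copies at Hamming distance one can be coupled so that their expected distance after a step is at most $1-\frac1n+\frac1{2n}$. By path coupling~\cite{bd}, the expected distance then contracts by the factor $1-\frac1{2n}$ for every pair of states. After $s$ steps from any state, the dynamics is within TVD $n\exp(-s/(2n))\le\zeta$ of $p(\cdot|y)$.

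Let $z^0=x,z^1,\dots,z^s$ be a trajectory of this dynamics. Given $y$, it is stationary, so each $z^i$ has law $p$. Given $(x,y)$, we couple $z^s$ optimally with $x'\sim p(\cdot|y)$. They then differ with probability at most $\zeta$.
\end{proof}

\subsection{Estimating the updates}

For class (B) we rely on the following result.

\begin{proposition}[Klivans and Meka~\cite{km}, Theorem 3.1]
\label{prop:km}
Let $(X,Y)\in\{-1,1\}^N\times\{0,1\}$ satisfy $\E[Y\mid X]=u(w\cdot X)$, where $u$ is the logistic function and $\|w\|_1$ is at most a known number $c$. There is an algorithm that, using independent examples and time $\mathrm{poly}(N,c,1/\xi,\log(1/\theta))$, finds with probability at least $1-\theta$ a vector $v$ with $\E\big(u(v\cdot X)-u(w\cdot X)\big)^2\le\xi^2$.
\end{proposition}

\begin{lemma}
\label{lem:estimate}
Let $P$ be the block dynamics of \cref{lem:A} or \cref{lem:B}, and let $\xi,\theta\in(0,1)$. From samples of $p$, one can construct a chain $\hat P$ with $\xi(\hat P)\le\xi$ with probability at least $1-\theta$. The number of samples, the training time and the time per step are polynomial in $n$, $1/\xi$ and $1/\theta$, and in $2^{(\Delta+1)k}$ in case (A) or $\lambda n^r$ in case (B).
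\end{lemma}

\begin{proof}
In case (A), let $\partial B$ be the set of neighbors of $B$ outside $B$. The law of $x_B$ given the remaining bits depends only on $x_{\partial B}$. Let $\rho$ be the marginal of $p$ on $B\cup\partial B$, which has at most $(\Delta+1)k$ bits, and let $\hat\rho$ be its empirical version from $m$ samples. We update $B$ according to $\hat\rho(\cdot\mid x_{\partial B})$, and we set $x_B=0$ if this boundary value was never observed. Writing $a$ for a value on $B$ and $c$ for a value on $\partial B$, the average error of this update is
\begin{equation}
\frac12\sum_{a,c}\big|\rho(a,c)-\rho(c)\hat\rho(a|c)\big|\le\tv(\rho,\hat\rho)+\frac12\sum_c|\hat\rho(c)-\rho(c)|\le2\tv(\rho,\hat\rho).
\end{equation}
The right side has expectation at most $\sqrt{2^{(\Delta+1)k}/m}$. By convexity, the same bound holds for $\E\,\xi(\hat P)$. Markov's inequality shows that $m=\lceil2^{(\Delta+1)k}/(\xi\theta)^2\rceil$ suffices.

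In case (B), the probability that $x_i=0$ given the other bits is $u(2h_i(x))$. The argument is a linear function of the at most $n^r$ features $\chi_S(x)$ with $i\notin S$ and $|S|<r$, and its coefficients have $\ell_1$ norm at most $2\lambda$. Apply \cref{prop:km} to each $i$ with failure probability $\theta/n$. By Jensen's inequality, each update then has average error at most $\xi$.
\end{proof}

\subsection{Proof of \texorpdfstring{\cref{thm:main}}{Theorem 2}}

Set $\zeta=\eps/32$. Take $\delta$, $\cB$ and the path length $s$ from \cref{lem:A} or \cref{lem:B}. The rate $\delta$ depends only on $\Delta$ or on $(r,\lambda)$, so $\kappa=\kappa(\delta,L,b)$ is a constant. Choose
\begin{equation}
T=\big\lceil(64s/\eps)^2\,|\cB|\,n\big\rceil,\qquad K=\big\lceil(16/\eps)^{4/\kappa}\big\rceil .
\end{equation}
\Cref{lem:path} gives $\eta\le\eps/16$. By \cref{lem:seeds}, the output $\tilde p$ of the exact dynamics satisfies
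\begin{equation}
\E\tv(\tilde p,p)\le\opt_{L,b}(p)+\eps/4 .
\end{equation}
Changing one seed changes $\tv(\tilde p,p)$ by at most $1/K$, so its variance is at most $1/K$ by the Efron--Stein inequality. Since $K\ge(16/\eps)^8$, Chebyshev's inequality shows that $\tv(\tilde p,p)\le\opt_{L,b}(p)+\eps/2$, except with probability $16/(K\eps^2)\le\eps/3$.

Next, apply \cref{lem:estimate} with $\xi=\eps^2/(6T)$ and $\theta=\eps/3$, using samples independent of the seeds. When it succeeds, \cref{eq:perturb} and Markov's inequality give $\tv(\hat p,\tilde p)\le\eps/2$, except with probability $\eps/3$. The three failure probabilities add up to at most $\eps$, and the triangle inequality gives the stated error.

In case (A), we have $2^k\le128n/\eps$, so $|\cB|$, $T$ and $2^{(\Delta+1)k}$ are all $(n/\eps)^{\mathcal O(\Delta)}$. In case (B), $T$ is polynomial in $n/\eps$. The bounds on the cost now follow from \cref{lem:estimate}. For mixtures of $\ell$ models, the same argument applies with $\ell K$ seeds, since \cref{lem:seeds} depends only on the ratio of the two numbers. \qed

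\section{Optimality of the guarantee}
\label{app:opt}

\begin{proof}[Proof of \cref{prop:opt}]
Let the messages have length $k$, the security parameter. Consider a Boolean circuit whose inputs are a verification key, a switch bit, a message and a signature. If the switch is off, it accepts exactly when the message and the signature are all zero. If the switch is on, it accepts exactly when the signature is valid. We take a circuit of polynomial size with fan-in and fan-out at most two.

Introduce one variable for each input and each gate. For each gate, introduce a factor that is $1$ if the gate is evaluated correctly and $0$ otherwise. Single-variable factors force the output to be $1$ and fix the key to a value drawn by the key generation algorithm. A last factor gives the switch weight $1-s$ when off and $s2^{-k}$ when on. Each variable lies in at most three gate factors, each with at most three variables. The graph thus has degree at most $6$, and it does not depend on the key.

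By uniqueness of signatures, $p$ puts mass $1-s$ on a single string. The remaining mass is uniform on the $2^k$ accepting computations with the switch on. Any single string is the output of an FLO transformation on the vacuum, with one hidden mode to fix the parity. This proves item 1.

Suppose that a classical learner uses $m=\mathrm{poly}(k)$ samples. A forger that receives the key and $m$ signed random messages can produce these samples by tossing the switch and evaluating the circuit. It runs the learner and draws one string from $\hat p$. Let $A$ be the set of accepting computations with the switch on whose message was not given to the forger. Then
\begin{equation}
\hat p(A)\ge p(A)-\tv(\hat p,p)\ge s-m2^{-k}-\tv(\hat p,p).
\end{equation}
Every string in $A$ contains a forgery, so $\E\,\hat p(A)$ is negligible. This proves item 2.

Finally, every sample reveals the key. Given the key, one can write down a quantum circuit that tosses the switch, signs a random message if the switch is on, and outputs all values in the Boolean circuit. Signatures can be checked, so repetition makes its failure probability $o(1)$. This proves item 3.
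\end{proof}

\end{document}
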